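# Volatility identification using the zeros of the Laplace transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace transform of asset returns is a random analytic function, and we ask what its zeros reveal about the volatility. For an Itô semimartingale whose Brownian part does not vanish identically, with a growth condition if the time horizon is infinite, the number of zeros per unit height in a vertical strip converges in probability to an explicit functional of the volatility and the jumps. Leverage, irregular volatility and jumps of any activity are allowed. The convergence is almost sure when the jump part has finite variation and the damped quarticity is finite. On a finite horizon, among models whose volatility stays away from zero near the current time, the density of zeros in an arbitrarily thin strip determines the volatility path up to a constant factor, whatever the jumps. For a continuous price sampled on a regular grid, the proportion of roots inside the unit disc of the polynomial of returns converges to the variance-weighted mean age of the sample, as a fraction of the horizon.

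*JEL Classification:* C14, C58

*Keywords:* Laplace transform; Zeros of random analytic functions; Spot volatility; Identification; Jumps; Random polynomials

## 1. Introduction

Harmonic analysis methods obtain the volatility from an integral transform of the returns. Malliavin and Mancino (2009) use the Fourier coefficients, and Mancino et al. (2022) give a rate-optimal limit theory for the resulting spot estimator. Curato et al. (2018) use the Laplace transform instead, and show that its Bohr convolution along a vertical line equals the Laplace transform of the spot variance. In these constructions the transform enters through averages of products of two of its values.

Unlike a sequence of Fourier coefficients, the Laplace transform is an analytic function, and so it has zeros. Where do they lie, and can the volatility be found by counting them? To our knowledge, this question has not been considered.

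We prove that the zeros have an asymptotic density in vertical strips, and we compute it. On a finite horizon this holds, in probability, for every Itô semimartingale with a non-trivial Brownian part. If the price is continuous, the density at abscissa $a$ is $1/\pi$ times the variance of time under the probability measure proportional to $e^{2at}\sigma^2(t)dt$. The damping parameter $a$, which is arbitrary in the convolution formula, thus becomes the variable along which the volatility is read. Jumps add a non-linear term. Nevertheless, on a finite horizon, if the volatility stays away from zero near the current time, the density still determines the volatility up to a constant factor. The counting law also holds, in probability, for discrete observations at deterministic, unevenly spaced times.

The closest earlier results are of three kinds. For stationary Gaussian analytic functions, the density of zeros was found by Wiener (Paley and Wiener, 1934, Chapter X) and in general by Feldheim (2013). Sodin (2000) showed that the mean distribution of zeros determines a Gaussian analytic function up to a non-vanishing factor. For almost periodic functions, Jessen and Tornehave (1945) obtained the density from the mean of the logarithm of the modulus, and we follow their scheme.

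For polynomials with i.i.d. coefficients, the radial law near the unit circle is due to Shepp and Vanderbei (1995) and Ibragimov and Zeitouni (1997). Yakir (2021) proved that about half of the roots of a random Littlewood polynomial lie in the disc; see Kawada (2026) for recent work on these radial laws. Kabluchko et al. (2025) give local limits for independent coefficients with a deterministic, regularly varying scale. Hughes and Nikeghbali (2008) allow dependent coefficients, but work at a coarser scale, where the volatility is not visible.

With stochastic volatility and leverage there is no Gaussian law, no stationarity and no independence. The transform may even vanish almost surely at any prescribed finite set of non-real points (Example 4.3). The main difficulty is therefore the singularity of the logarithm, which for independent coefficients is handled by small-ball estimates or by the theorem of Nazarov et al. (2013). We show instead that a semimartingale is very unlikely to have a small transform on a whole long band of frequencies (Lemma A.1), and we pass from bands to logarithmic moments by potential theory. The separation of volatility from jumps rests on a second idea, a residue computation at the complex zeros of the Laplace transform of the variance.

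Section 2 states the counting law and the identification theorem. Section 3 deals with discrete observations, Section 4 gives examples and Section 5 concludes. Appendix A contains the proofs and Appendix B the auxiliary lemmas.

## 2. The zeros of the Laplace transform

Let $0<T\le\infty$. Time runs over $(-T,0]$, and $0$ is the current time. On a filtered probability space satisfying the usual conditions, the log-price follows

$$dp(t)=\sigma(t)\,dW(t)+dM(t)+dA(t).\tag{1}$$

Here $W$ is a Brownian motion, $\sigma$ is progressively measurable, and $M$ is a purely discontinuous local martingale with jumps bounded by 1. The process $A$ is adapted, càdlàg and of locally finite variation; it contains the drift and the large jumps. Only increments of these processes are used. We assume:

(H.1): for every $\alpha>0$, almost surely $\int_{-T}^0e^{\alpha t}\big(\sigma^2(t)dt+d[M](t)+|dA(t)|\big)<\infty$;

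(H.2): $M$ and $A$ do not jump at predictable times;

(H.3): almost surely $\int_{-T}^0\sigma^2(t)dt>0$.

Every Itô semimartingale on a compact interval satisfies (H.1) and (H.2). For almost sure statements we add:

(H.4): $M=0$ and, for every $\alpha>0$, almost surely $\int_{-T}^0e^{\alpha t}\sigma^4(t)dt<\infty$.

The model of Curato et al. (2018) satisfies (H.1), (H.2) and (H.4).

Put $a_*=0$ if $T=\infty$ and $a_*=-\infty$ otherwise. The Laplace transform of the returns is

$$\mathcal L(dp)(z):=\int_{-T}^0e^{zt}\,dp(t),\qquad \operatorname{Re}z>a_*.$$

For $a_*<\beta<\operatorname{Re}z$, the process $X^\beta(t):=\int_{-T}^te^{\beta u}dp(u)$ has bounded paths, and integration by parts gives

$$\mathcal L(dp)(z)=X^\beta(0)-(z-\beta)\int_{-T}^0e^{(z-\beta)t}X^\beta(t)\,dt.\tag{2}$$

We use this analytic version. Let $N_R(a_1,a_2)$ be the number of its zeros, with multiplicity, in the rectangle $a_1<\operatorname{Re}z\le a_2$, $|\operatorname{Im}z|\le R$.

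To describe the limit, take on an auxiliary space a standard complex Gaussian variable $G$ and, for each jump time $t$, a variable $\chi_t$ uniform on the unit circle, all independent. The expectation over these variables, with the price path fixed, is denoted by $E'$. Define

$$V(a):=\int_{-T}^0e^{2at}\sigma^2(t)dt,\qquad \Pi(a):=\sum_te^{at}\Delta p(t)\chi_t,\qquad \operatorname{Ein}(y):=\int_0^y\frac{1-e^{-u}}u\,du,$$

and

$$\Psi(a):=\log V(a)+E'\left[\operatorname{Ein}\left(\frac{|\Pi(a)|^2}{V(a)}\right)\right].\tag{3}$$

By Lemma B.1, $\Psi$ is real analytic on $(a_*,\infty)$. Euler's constant is denoted by $\gamma$.

**Theorem 2.1.** *Assume (H.1)–(H.3), and let $a>a_*$ and $a_*<a_1<a_2<\infty$. As $R\to\infty$, in probability,*

$$\frac1{2R}\int_{-R}^R\log|\mathcal L(dp)(a+\mathrm is)|^2\,ds\to\Psi(a)-\gamma,\tag{4}$$

$$\frac{N_R(a_1,a_2)}{2R}\to\frac{\Psi'(a_2)-\Psi'(a_1)}{4\pi}.\tag{5}$$

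*If (H.4) also holds, both convergences are almost sure.*

**Remark 2.2** (Continuous prices). Without jumps, $\Psi=\log V$ and (5) becomes

$$\frac{N_R(a_1,a_2)}{2R}\to\frac{\bar t(a_2)-\bar t(a_1)}{2\pi},\qquad \bar t(a):=\frac{\int_{-T}^0t\,e^{2at}\sigma^2(t)dt}{\int_{-T}^0e^{2at}\sigma^2(t)dt}.\tag{6}$$

The zeros in a strip therefore measure how far the centre of mass of the damped variance moves when the damping goes from $a_1$ to $a_2$. At $v=0$, the convolution formula of Curato et al. (2018) says that the arithmetic mean of $|\mathcal L(dp)|^2$ along a vertical line is $V(a)$. By (4), the geometric mean is $e^{-\gamma}V(a)$. The same constant appears in the log-periodogram estimator of Davis and Jones (1968).

### 2.1. Identification

The function $\Psi$ depends on the path only through the quadratic variation measure $\mu=d[p]$, which has density $\sigma^2$ and atoms $(\Delta p(t))^2$. We write $\Psi_\mu$ accordingly. Formula (3) mixes the two components, so it is not evident that one function of one variable can separate them.

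Call a measure $\mu$ on $(-T,0)$ *admissible* if it is the sum of a measure $\sigma^2(t)dt$ and an atomic measure, $\int e^{\alpha t}d\mu<\infty$ for all $\alpha>0$, and $\sigma^2$ is bounded away from zero on some interval $(-\epsilon,0)$. The next result is deterministic.

**Theorem 2.3.** *Let $\mu$ and $\tilde\mu$ be admissible, with densities $\sigma^2$ and $\tilde\sigma^2$. Suppose that $\Psi_\mu''=\Psi_{\tilde\mu}''$ on some non-empty open interval.*

*(i) If $T<\infty$, then $\tilde\sigma^2=\kappa\sigma^2$ almost everywhere, for a constant $\kappa>0$.*

*(ii) If $T\le\infty$ and the atoms of $\mu$ and $\tilde\mu$ do not accumulate at $0$, then $\tilde\mu=\kappa\mu$ for a constant $\kappa>0$.*

Part (i) puts no restriction on the jumps. Part (ii) covers jumps of finite activity, whose times and relative absolute sizes are then identified together with the volatility.

**Remark 2.4.** Multiplying $p$ by a constant does not move the zeros, so the factor $\kappa$ cannot be avoided. It is supplied by (4), because $\Psi_{\kappa\mu}=\Psi_\mu+\log\kappa$. Translating the returns in time does not move the zeros either. The lower bound on $\sigma^2$ near $0$ excludes this second ambiguity.

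## 3. The zeros of the discrete Laplace transform

Let $t_n<\dots<t_1<t_0=0$ be deterministic observation times, depending on $n$, with $t_n=-T$ if $T<\infty$ and $t_n\to-\infty$ otherwise. Set $\rho(n):=\max_i(t_{i-1}-t_i)$, $\delta_i(p):=p(t_{i-1})-p(t_i)$ and

$$\mathcal L(dp_n)(z):=\sum_{i=1}^n\delta_i(p)e^{zt_i}.$$

**Theorem 3.1.** *Assume (H.1)–(H.3). Suppose that $\rho(n)\to0$, $R=R(n)\to\infty$ and $R=O(\rho(n)^{-\beta})$ for some $\beta>0$. Then $\mathcal L(dp_n)\not\equiv0$ with probability tending to one, and (4) and (5) hold in probability with $\mathcal L(dp_n)$ in place of $\mathcal L(dp)$.*

In particular, the limits do not depend on the sampling design or on the limit of $R\rho(n)$.

Now let $T<\infty$ and $t_i=-iT/n$. With $w=e^{-zT/n}$ we have $\mathcal L(dp_n)(z)=wP_n(w)$, where

$$P_n(w):=\sum_{i=1}^n\delta_i(p)\,w^{i-1}$$

is the polynomial whose coefficients are the returns, the most recent first. Let $w_j$ be its roots.

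**Corollary 3.2.** *Assume (H.1)–(H.3), $T<\infty$ and $t_i=-iT/n$. For every real $a$, in probability,*

$$\frac1n\#\{j:|w_j|<e^{-aT/n}\}\to-\frac{\Psi'(a)}{2T},\qquad \prod_j\frac{\max(e^{-2aT/n},|w_j|^2)}{\max(1,|w_j|^2)}\to e^{\Psi(a)-\Psi(0)}.\tag{7}$$

*If $p$ is continuous, the second limit is $V(a)/V(0)$, and*

$$\frac1n\#\{j:|w_j|<1\}\to\frac{\int_{-T}^0|t|\,\sigma^2(t)dt}{T\int_{-T}^0\sigma^2(t)dt}.\tag{8}$$

For a continuous price, the moduli of the roots thus give a consistent estimator of the normalized Laplace transform of the variance.

## 4. Examples

**Example 4.1** (Constant volatility, no jumps). For $T=\infty$, the density of zeros is $1/(4\pi a^2)$. This is the intensity of the zero process of Peres and Virág (2005), transported to the half-plane. For $T<\infty$, the limit in (8) is $1/2$, and the proportion of roots with $e^{-x/n}\le|w|<e^{x/n}$ tends to $\coth x-1/x$, which is the law of Shepp and Vanderbei (1995).

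**Example 4.2** (One jump). Suppose that the path has a single jump, of size $J$, at time $\tau$. With $y=J^2e^{2a\tau}/V(a)$, formula (3) gives

$$\tfrac12\Psi'(a)=e^{-y}\,\bar t(a)+(1-e^{-y})\,\tau.$$

The centre of mass of $e^{2at}d[p]$ would give the jump the smaller weight $y/(1+y)$. Hence the law with jumps is not obtained by substituting $d[p]$ for $\sigma^2dt$ in (6).

**Example 4.3** (Prescribed zeros). Let $T=2$, and let $\sigma$ be deterministic, continuous, not identically zero and zero on $(-1,0]$. Take distinct points $z_1,\dots,z_k$ with positive imaginary parts. The real and imaginary parts of the functions $e^{z_jt}$ are linearly independent on $(-1,0)$. So there is a smooth drift supported in that interval, measurable with respect to the information at time $-1$, for which $\mathcal L(dp)(z_j)=0$ almost surely for every $j$. Our hypotheses therefore allow no pointwise bound on $E\big|\log|\mathcal L(dp)(z)|\big|$.

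## 5. Conclusions

Under (H.1)–(H.3), the zeros of the Laplace transform of the returns obey a counting law that depends only on the quadratic variation measure. On a finite horizon, and among admissible models, this law identifies the volatility path up to scale in the presence of arbitrary jumps.

These are results on convergence and identification. We have not proved rates or a central limit theorem, and the identification uses analytic continuation, for which no numerical stability is claimed. The identification of jumps that accumulate at the current time, and the effect of microstructure noise, are left open.

## Appendix A. Proofs

Theorems 2.1 and 3.1 are proved together. For the continuous record, put $\mathbb T=(-T,0]$, $\phi(t)=t$ and $\rho=0$. For discrete observations, put $\mathbb T=(t_n,0]$, $\phi(t)=t_i$ on $(t_i,t_{i-1}]$ and $\rho=\rho(n)$. In both cases $t-\rho\le\phi(t)\le t$, and the function under study is

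$$F(z):=\int_{\mathbb T}e^{z\phi(t)}dp(t).$$

The *strong case* means the continuous record under (H.4). We write $\operatorname{Av}_Rf:=\frac1{2R}\int_{-R}^Rf(s)ds$, so that $\operatorname{Av}_Re^{\mathrm isx}=\varphi(Rx)$ with $\varphi(x)=\sin x/x$.

*Localization.* Fix a compact interval $I\subset(a_*,\infty)$ with $a,a_1,a_2$ in its interior, and fix $\alpha\in(a_*,\min I)$. Let $\omega(t)=e^{\alpha t}$ if $T=\infty$ and $\omega\equiv e^{|\alpha|T}$ otherwise. Then $|e^{z\phi(t)}|\le\omega(t)$ for $\operatorname{Re}z\ge\alpha$. Define

$$\Gamma(t):=\int_{-T}^t\omega^2(\sigma^2du+d[M])+\int_{-T}^t\omega\,|dA|,$$

adding $\int_{-T}^t\omega^4\sigma^4du$ in the strong case.

Stop the two martingales in (1) when $\Gamma$ first exceeds $K$, and stop $A$ just before that time. This preserves (H.1) and (H.2), and changes nothing on $\{\Gamma(0)\le K\}$. We may thus assume that $\Gamma(0)$ is bounded by a constant. By the Burkholder–Davis–Gundy inequality, for every $m\ge1$,

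$$\Big\|\int H\,dp\Big\|_{L^m}\le C_m\quad\text{for all complex predictable }H\text{ with }|H|\le\omega.\tag{9}$$

By (H.3), it suffices to prove the convergences on the event

$$\Omega_0:=\{\mu_0(\mathbb R)\ge c_0\},\qquad\mu_0(dt):=\min(\sigma^2(t),1)\,\mathbf 1_{(-T_0,0]}(t)\,dt,$$

for each $c_0>0$ and each finite $T_0\le T$. On $\Omega_0$, the function $V$ is bounded above and below on $I$ by positive constants. We take $n$ so large that $t_n\le-T_0$ and $\rho\le1/2$. Constants $C$ may depend on the choices just made, but not on $R$, $n$, the frequencies or $a\in I$.

**Lemma A.1.** *For every $m\ge1$, every real $s$ and every integer $q\ge1$ with $2\rho q^6\le1$,*

$$P\Big(\Omega_0\cap\Big\{\max_{|v|\le q^6}|F(\alpha+1+\mathrm i(s+v))|\le q^{-6}\Big\}\Big)\le C_mq^{-m}.$$

**Proof.** Put $L=q^6$ and call the event $\mathcal B$. Let $k(x):=\int_{-1}^1k_0(v)e^{\mathrm ivx}dv$, where $k_0$ is a smooth even probability density supported in $[-1,1]$. Then $|k|\le1$, $k\ge\cos1$ on $[-1,1]$, and $|k(x)|\le C(1+2|x|)^{-5}$.

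For $r\in\{0,\dots,q-1\}$ and $0\le j\le\lceil T_0q^5\rceil$, set $\tau_j=-(jq+r)/L$ and

$$I_j:=\Big(\tau_j-\frac q{2L},\tau_j+\frac q{2L}\Big],\qquad I_j^0:=\Big(\tau_j-\frac1{2L},\tau_j+\frac1{2L}\Big].$$

For fixed $r$ the intervals $I_j$ are disjoint. As $j$ and $r$ vary, the intervals $I_j^0$ cover $(-T_0,0]$. Hence $\mathcal B$ is the union of the $q$ events

$$\mathcal B_r:=\mathcal B\cap\Big\{\sum_j\mu_0(I_j^0)\ge c_0/q\Big\}.$$

Since $m$ is arbitrary, it is enough to prove the bound for each $\mathcal B_r$.

*Step 1: the block integrals are small at their endpoints.* Define

$$h_j(t):=k(L(\phi(t)-\tau_j))\,e^{(\alpha+1+\mathrm is)\phi(t)}\mathbf 1_{\mathbb T}(t),\qquad Z_j(t):=\int_{-T}^t\mathbf 1_{I_j}h_j\,dp.$$

By the stochastic Fubini theorem,

$$\int h_j\,dp=\int_{-1}^1k_0(v)e^{-\mathrm iLv\tau_j}F(\alpha+1+\mathrm i(s+Lv))\,dv,$$

which has modulus at most $1/L$ on $\mathcal B$. Outside $I_j$ we have $|L(\phi(t)-\tau_j)|\ge(q-1)/2$, and so $|h_j|\le Cq^{-5}\omega$. There are $O(q^5)$ blocks. By (9), every moment of $Y:=\sum_j|\int_{I_j^c}h_jdp|$ is therefore bounded uniformly in $q$, and

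$$\sum_j|Z_j(0)|\le C+Y\quad\text{on }\mathcal B.\tag{10}$$

*Step 2: few blocks contain a large excursion.* Put $\eta=q^{-2}$ and call $j$ *bad* if $\sup_t|Z_j(t)|>\eta$. Let $\theta_j:=\inf\{t:|Z_j(t)|>\eta\}\wedge0$ and $S:=\sum_j|Z_j(\theta_j)|^2$. The number of bad indices is at most $Sq^4$.

The variable $S$ is the average, over all signs $\epsilon_j=\pm1$, of $|\sum_j\epsilon_jZ_j(\theta_j)|^2$. Each of these sums is an integral of the form (9). By Jensen's inequality, every moment of $S$ is bounded uniformly in $q$. Since $\mu_0(I_j^0)\le1/L$,

$$\sum_{j\text{ not bad}}\mu_0(I_j^0)\ge\frac{c_0}q-\frac S{q^2}\quad\text{on }\mathcal B_r.\tag{11}$$

*Step 3: Itô's formula.* On $\mathbb C=\mathbb R^2$, let $g(x):=(\eta^2+|x|^2)^{1/2}-\eta$. This function is convex, $g(0)=0$, $g(x)\le|x|$ and $|\nabla g|\le1$. For $|x|\le\eta$, its Hessian is at least $1/(3\eta)$ times the identity.

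On $I_j^0\cap(-T_0,0]$ we have $|L(\phi(t)-\tau_j)|\le1$, so $|h_j|\ge c_1$ for a constant $c_1>0$. In Itô's formula for $g(Z_j)$, the second-order term and the jump terms are non-negative by convexity. Summing over $j$ gives

$$\sum_j|Z_j(0)|\ge\int H\,dp+\frac{c_1^2}{6\eta}\sum_{j\text{ not bad}}\mu_0(I_j^0),$$

where $H(t):=\sum_j\mathbf 1_{I_j}(t)\nabla g(Z_j(t-))\cdot h_j(t)$ satisfies $|H|\le\omega$. Together with (10) and (11), this shows that on $\mathcal B_r$

$$q\le C\Big(1+Y+S+\Big|\int H\,dp\Big|\Big).$$

All moments of the right-hand side are bounded uniformly in $q$, and Markov's inequality ends the proof. □

**Lemma A.2.** *For $R\ge1$, let $\Xi_R:=\sup_{a\in I}\operatorname{Av}_R\log^2|F(a+\mathrm is)|$. There are events $\Omega_R\subset\Omega_0$ such that $E[\Xi_R^m\mathbf 1_{\Omega_R}]\le C_m$ for every $m\ge1$. For the continuous record $\Omega_R=\Omega_0$. Under the conditions of Theorem 3.1, $P(\Omega_0\setminus\Omega_R)\to0$.*

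**Proof.** For an integer $l$, let $q_l$ be the least $q\ge1$ such that $\max_{|v|\le q^6}|F(\alpha+1+\mathrm i(l+v))|>q^{-6}$. Put

$$U_l:=\frac1\pi\int_{\mathbb R}\frac{\log^+|F(\alpha+\mathrm i(l+y))|}{1+y^2}\,dy.$$

By (9), the moments of $U_l$ are bounded uniformly in $l$. The function $F$ is $O(1+|z|)$ on $\operatorname{Re}z\ge\alpha$, by (2) or because it is a finite sum. Lemma B.2, applied to $F(\cdot+\mathrm il)$, gives

$$\sup_{a\in I}\int_l^{l+1}\log^2|F(a+\mathrm is)|\,ds\le Cq_l^{48}(1+U_l)^2.\tag{12}$$

Let $\bar q$ be the largest integer with $2\rho\bar q^6\le1$, with $\bar q=\infty$ if $\rho=0$. Set $\Omega_R:=\Omega_0\cap\{q_l\le\bar q\text{ for all }|l|\le R+1\}$. By Lemma A.1, the moments of $q_l\mathbf 1_{\Omega_R}$ are bounded uniformly in $|l|\le R+1$. Averaging (12) over $l$ proves the moment bound.

In the discrete case, $P(\Omega_0\setminus\Omega_R)\le C_mR\,\bar q^{-m}$, which tends to zero when $m>6\beta$. □

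We next find the distribution of the values of $F$ along a vertical line. For $\lambda\in\mathbb C$ put $e_\lambda(x):=\exp(\mathrm i\operatorname{Re}(\lambda x))$, and for $a\in I$ put

$$F^c(s):=\int_{\mathbb T}e^{(a+\mathrm is)\phi}\sigma\,dW,\qquad Q(v):=\int_{\mathbb T}e^{(2a+\mathrm iv)\phi}\sigma^2dt,\qquad\varepsilon_R:=E\operatorname{Av}_{2R}|Q|.$$

Then

$$\operatorname{Av}_{2R}|Q|^2\le\iint_{\mathbb T^2}|\varphi(2R(\phi(t)-\phi(u)))|\,(\omega\sigma)^2(t)(\omega\sigma)^2(u)\,dt\,du.$$

By dominated convergence, $\varepsilon_R\to0$ and $Q(0)\to V(a)$. In the strong case, Plancherel's identity gives $\varepsilon_R\le CR^{-1/2}$.

The next lemma is a martingale form of the argument of Salem and Zygmund (1954). Uniformity in the frequency $\theta$ comes from a van der Corput inequality, as in the uniform Wiener–Wintner theorem of Bourgain (1990).

**Lemma A.3.** *Let*

$$D_R(\lambda):=\sup_{\theta\in\mathbb R}\Big|\operatorname{Av}_R\Big[e^{\mathrm i\theta s}\big(e_\lambda(F^c(s))-e^{-|\lambda|^2Q(0)/4}\big)\Big]\Big|.$$

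*Then $E\,D_R(\lambda)\le Ce^{C|\lambda|^2}\varepsilon_R^{1/4}$.*

**Proof.** The variables $X_s:=\operatorname{Re}(\lambda F^c(s))$ are terminal values of continuous martingales, with terminal brackets

$$b(s,s')=\tfrac12\operatorname{Re}\big(|\lambda|^2Q(s-s')+\lambda^2Q(s+s')\big),\qquad|b|\le C|\lambda|^2.$$

Put $\mathcal E_s:=\exp(\mathrm iX_s+b(s,s)/2)$. Consider a product of at most four factors, each equal to $\mathcal E_{s_i}$ (sign $\epsilon_i=1$) or to its conjugate (sign $\epsilon_i=-1$). This product is the terminal value of a bounded exponential martingale of mean one, multiplied by $\exp(-\sum_{i<j}\epsilon_i\epsilon_jb(s_i,s_j))$. Its expectation therefore differs from 1 by at most $Ce^{C|\lambda|^2}\sum_{i<j}E|b(s_i,s_j)|$.

Let $\xi_s:=(\mathcal E_s-1)\mathbf 1_{|s|\le R}$. On expanding the product, the constants cancel, and

$$\big|E[\xi_{s_1}\bar\xi_{s_2}\bar\xi_{s_3}\xi_{s_4}]\big|\le Ce^{C|\lambda|^2}\sum_{i<j}E|b(s_i,s_j)|.$$

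By the Cauchy–Schwarz inequality,

$$\sup_\theta\Big|\int e^{\mathrm i\theta s}\xi_s\,ds\Big|^4\le\Big(\int_{-2R}^{2R}\Big|\int\xi_{s+h}\bar\xi_s\,ds\Big|dh\Big)^2\le4R\iiint\xi_{s+h}\bar\xi_s\bar\xi_{s'+h}\xi_{s'}\,ds\,ds'\,dh.$$

Any three of the four frequencies can serve as variables of integration, with unit Jacobian. The expectation is thus at most

$$Ce^{C|\lambda|^2}R^2\iint_{[-R,R]^2}E|b(s,s')|\,ds\,ds'\le Ce^{C|\lambda|^2}R^4\varepsilon_R.$$

Finally, $|e_\lambda(F^c(s))-e^{-|\lambda|^2Q(0)/4}\mathcal E_s|\le Ce^{C|\lambda|^2}|Q(2s)|$. Since $\varepsilon_R$ is bounded, the lemma follows. □

Let $B$ be any finite signed measure, with total variation $\|B\|$, and let $\widehat B(s):=\int e^{\mathrm ist}dB(t)$. Expanding the exponential shows that $e_\lambda(\widehat B)$ is the Fourier transform of a complex measure of total variation at most $e^{|\lambda|\|B\|}$. Hence

$$\Big|\operatorname{Av}_Re_\lambda(F^c+\widehat B)-e^{-|\lambda|^2Q(0)/4}\operatorname{Av}_Re_\lambda(\widehat B)\Big|\le e^{|\lambda|\|B\|}D_R(\lambda).\tag{13}$$

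This bound holds path by path, so $B$ may depend on $W$ and $\sigma$ in any way.

**Lemma A.4.** *Let $a\in I$, and let $f$ be continuous on $\mathbb C$ and constant outside a compact set. Then*

$$\operatorname{Av}_Rf(F(a+\mathrm is))\to E'f\big(\sqrt{V(a)}\,G+\Pi(a)\big)$$

*in probability, and almost surely in the strong case.*

**Proof.** *Step 1: the jump times of $(M,A)$ are almost surely linearly independent over $\mathbb Q$.* Fix a finite time $\theta_0\ge-T$ and $\epsilon>0$. Let $\theta_1<\theta_2<\dots$ be the later times at which $|\Delta M|+|\Delta A|>\epsilon$. A rational combination $\vartheta$ of $\theta_1,\dots,\theta_{k-1}$ is known at time $\theta_{k-1}$. The time equal to $\vartheta$ on $\{\theta_{k-1}<\vartheta\le0\}$, and infinite otherwise, is therefore predictable. By (H.2), $\theta_k\ne\vartheta$ almost surely. Countably many choices of $\theta_0$, $\epsilon$ and the coefficients prove the claim.

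*Step 2: $M=0$ and $f=e_\lambda$.* Here $F(a+\mathrm is)=F^c(s)+\widehat B(s)$, where $\widehat B(s)=\int_{\mathbb T}e^{(a+\mathrm is)\phi}dA$ and $\|B\|\le\int\omega|dA|$. For integers $j,l\ge0$,

$$\operatorname{Av}_R\Big[\widehat B^{\,j}\,\overline{\widehat B}{}^{\,l}\Big]=\int_{\mathbb T^{j+l}}\varphi\Big(R\Big(\sum_{i\le j}\phi(u_i)-\sum_{i>j}\phi(u_i)\Big)\Big)\prod_ie^{a\phi(u_i)}dA(u_i).$$

Off the set $\{\sum_{i\le j}u_i=\sum_{i>j}u_i\}$, the factor $\varphi$ tends to zero. By Fubini's theorem, the part of this set where some coordinate is not a jump time is null for $|dA|^{\otimes(j+l)}$. On the remaining part, Step 1 forces $j=l$ and the second group of coordinates to be a rearrangement of the first. There the factor $\varphi$ equals 1.

By dominated convergence, the moments tend to $E'[\Pi(a)^j\overline{\Pi(a)}{}^{\,l}]$. Since $\widehat B$ is bounded, $\operatorname{Av}_Re_\lambda(\widehat B)\to E'e_\lambda(\Pi(a))$ almost surely. As $E'e_\lambda(\sqrt VG)=e^{-|\lambda|^2V/4}$, convergence in probability follows from (13) and Lemma A.3. This step only needs $\int\omega|dA|$ to be almost surely finite.

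*Step 3: general $M$ and $f=e_\lambda$.* Write $M=M'+M''$, where $M'$ is the compensated sum of the jumps of $M$ of size greater than $\epsilon$ that occur after time $-1/\epsilon$. The compensator is continuous by (H.2), so Step 2 applies to $A+M'$.

Removing $M''$ changes $F(a+\mathrm is)$, for each $s$, by a variable with second moment at most $E\int\omega^2d[M'']$. The same bound holds for the change in $\Pi(a)$, under $EE'$. This bound tends to zero with $\epsilon$, and $e_\lambda$ is Lipschitz, so the convergence carries over to $M$.

*Step 4: general $f$.* Up to a constant, $f$ is a uniform limit of functions $\int e_\lambda\,h(\lambda)d\lambda$ with $h$ integrable. Bounded convergence gives the claim in probability.

In the strong case take $R_j=e^{\sqrt j}$. Then $\sum_jE\,D_{R_j}(\lambda)<\infty$, so almost surely $D_{R_j}(\lambda)\to0$ for almost every $\lambda$. This gives almost sure convergence along $(R_j)$. It extends to all $R$ because $f$ is bounded and $R_{j+1}/R_j\to1$. □

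For $x>0$ define

$$\Theta_R(a,x):=\operatorname{Av}_R\big(\big|\log|F(a+\mathrm is)|\big|-x\big)^+,\qquad\text{so that}\qquad\Theta_R(a,x)\le\Xi_R/x.\tag{14}$$

This bound is enough for convergence in probability. The strong case needs one more lemma.

**Lemma A.5.** *In the strong case, for every probability measure $\mathfrak m$ on $I$, almost surely on $\Omega_0$,*

$$\lim_{x\to\infty}\limsup_{R\to\infty}\int_I\Theta_R(a,x)\,\mathfrak m(da)=0.$$

**Proof.** Since $R\,\Theta_R$ is non-decreasing in $R$, we may take $R=2^j$. By Lemma A.2 and the Borel–Cantelli lemma, almost surely on $\Omega_0$ we have $\Xi_{2^j}\le j^{1/16}$ for large $j$.

Draw $a$ from $\mathfrak m$ and $s$ uniformly from $[-R,R]$. Let $\nu_j$ be the resulting law of $F(a+\mathrm is)$, and $\nu_j'$ that of $\sqrt{V(a)}G+\widehat B(s)$, with $\widehat B$ as in Step 2 above. On $\Omega_0$, the density and the second moment of $\nu_j'$ are bounded by $C$.

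The function $e^{-y|z|^2}$ is the mean of $e_\lambda(z)$ when $\lambda/(2\sqrt y)$ is a standard complex Gaussian variable. For $0<y\le j^{1/4}$, the event $|\lambda|^2>4j^{3/4}$ has probability at most $e^{-\sqrt j}$. Thus (13) and Lemma A.3 give

$$E\Big|\int e^{-y|z|^2}d(\nu_j-\nu_j')\Big|\le2e^{-\sqrt j}+Ce^{Cj^{3/4}}2^{-j/8}\le Ce^{-\sqrt j}.$$

Apply this with $y=e^{\pm2u}$, for the integers $0\le u\le\frac18\log j$. By the Borel–Cantelli lemma, all these differences are at most $1/j$ for large $j$. For such $u$ and $j$, on $\Omega_0$,

$$\nu_j(|z|<e^{-u})\le e\int e^{-e^{2u}|z|^2}d\nu_j\le Ce^{-2u},$$

$$\nu_j(|z|>e^u)\le2\int\big(1-e^{-e^{-2u}|z|^2}\big)d\nu_j\le Ce^{-2u}.$$

By monotonicity, $\nu_j\big(\big|\log|z|\big|>u\big)\le Ce^{-2u}+Cj^{-1/4}$ for all real $u\ge0$. Integrate this over $x\le u\le j^{1/8}$, and use (14) beyond $j^{1/8}$. The result is

$$\int_I\Theta_{2^j}(a,x)\,\mathfrak m(da)\le Ce^{-2x}+Cj^{-1/8}+j^{-1/16},$$

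which proves the lemma. □

**Proof of Theorems 2.1 and 3.1.** We work on $\Omega_0$. Limits are in probability, and almost sure in the strong case. By Lemma A.2, $F\not\equiv0$ almost surely on $\Omega_R$.

Let $\ell_x(z):=\max(-x,\min(\log|z|,x))$, to which Lemma A.4 applies. The variable $\sqrt{V(a)}G+\Pi(a)$ has bounded density and second moment, uniformly in $a\in I$. Hence, by Lemma B.1,

$$E'\ell_x\big(\sqrt{V(a)}G+\Pi(a)\big)\to\tfrac12(\Psi(a)-\gamma)\quad\text{as }x\to\infty,\text{ uniformly on }I.\tag{15}$$

Replacing $\log|F|$ by $\ell_x(F)$ changes its mean by at most $\Theta_R(a,x)$. This error is controlled by (14) and Lemma A.2, or by Lemma A.5 with $\mathfrak m$ the unit mass at $a$. Letting $R\to\infty$ and then $x\to\infty$ proves (4).

Now let $\psi$ be smooth and supported in the interior of $I$, and let $\varpi$ be smooth, even and supported in $(-2,2)$. We claim that

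$$\frac1R\iint\psi(a)\varpi(s/R)\log|F(a+\mathrm is)|\,da\,ds\to\frac12\int\psi\,(\Psi-\gamma)\,da\int\varpi.\tag{16}$$

With $\ell_x(F)$ in place of $\log|F|$, the left-hand side equals

$$-\int\psi(a)\int_0^22y\,\varpi'(y)\operatorname{Av}_{yR}\ell_x(F(a+\mathrm is))\,dy\,da.$$

Its limit is given by Lemma A.4 and bounded convergence, and $-\int_0^22y\varpi'(y)dy=\int\varpi$. The truncation error is at most $C\int_I\Theta_{2R}(a,x)da$. It is controlled as before, with $\mathfrak m$ uniform on $I$. So (16) follows from (15).

The counting measure of the zeros $\zeta$ of $F$ is $(2\pi)^{-1}$ times the Laplacian of $\log|F|$. Therefore

$$\frac1R\sum_\zeta\psi(\operatorname{Re}\zeta)\,\varpi\Big(\frac{\operatorname{Im}\zeta}R\Big)=\frac1{2\pi R}\iint\Big[\psi''(a)\varpi\Big(\frac sR\Big)+\frac{\psi(a)}{R^2}\varpi''\Big(\frac sR\Big)\Big]\log|F(a+\mathrm is)|\,da\,ds.$$

Applying (16) to each term shows that this tends to $(4\pi)^{-1}\int\psi\Psi''\int\varpi$. Approximate the indicators of $(a_1,a_2]$ and $[-1,1]$ from above and below by non-negative functions $\psi$ and $\varpi$. Since $\Psi''$ is continuous, (5) follows. □

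**Proof of Corollary 3.2.** Take $R=\pi n/T$ and $J_n(a):=\operatorname{Av}_R\log|\mathcal L(dp_n)(a+\mathrm is)|^2$. If $P_n\not\equiv0$ has leading coefficient $d_n$, Jensen's formula gives

$$J_n(a)=\log d_n^2-\frac{2aT}n+\sum_j\log\max(e^{-2aT/n},|w_j|^2).$$

By Theorem 3.1, $J_n(a)\to\Psi(a)-\gamma$ in probability for every $a$. This proves the second limit in (7).

The function $J_n$ is convex, with right derivative $-\frac{2T}n\big(1+\#\{j:|w_j|<e^{-aT/n}\}\big)$. This derivative lies between the difference quotients over $[a-h,a]$ and $[a,a+h]$. Letting $n\to\infty$ and then $h\to0$ proves the first limit. Formula (8) is the case $a=0$, $\Psi=\log V$. □

**Proof of Theorem 2.3.** A tilde marks the objects associated with $\tilde\mu$. By analyticity, $\Psi-\tilde\Psi$ is affine on $(a_*,\infty)$. By admissibility, there are constants $c,C>0$ such that

$$c/a\le V(a),\tilde V(a)\le C\qquad(a\ge1).\tag{17}$$

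(i) For $T<\infty$, the functions $V$ and $\tilde V$ are entire and of exponential type. With $\Lambda$ as in Lemma B.1, the function $K(z):=\Lambda(z,1/V(z))$ is holomorphic and single-valued away from the zeros of $V$. On the real axis, $\Psi'=V'/V+K'$. By the identity theorem,

$$\frac{V'}V-\frac{\tilde V'}{\tilde V}+K'-\tilde K'$$

is constant on the complement of the zeros of $V\tilde V$.

Integrate this function over a small circle around one of these zeros. The derivatives $K'$ and $\tilde K'$ contribute nothing, even if the singularity is essential. Hence $V$ and $\tilde V$ have the same zeros, with the same multiplicities.

By Hadamard's factorization theorem, $\tilde V(z)=\kappa e^{\beta z}V(z)$. Positivity on the real axis gives $\kappa>0$ and $\beta$ real, and (17) gives $\beta=0$. The uniqueness theorem for Laplace transforms proves (i).

(ii) Choose $\epsilon>0$ such that neither measure has atoms in $[-\epsilon,0)$. Since $0\le\operatorname{Ein}(y)\le y$ for $y\ge0$, as $a\to+\infty$,

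$$0\le\Psi(a)-\log V(a)\le E'|\Pi(a)|^2/V(a)=O(ae^{-2\epsilon a}),\tag{18}$$

and the same holds for $\tilde\mu$. By (17), the affine function $\Psi-\tilde\Psi$ is $O(\log a)$, so it is constant. After multiplying $\tilde\mu$ by a constant we have $\Psi=\tilde\Psi$, and we must show that $\mu=\tilde\mu$.

Put $d(a):=\int e^{2at}d(\mu-\tilde\mu)$. By (17) and (18), $d(a)=O(e^{-\epsilon a})$. Suppose that $\mu\ne\tilde\mu$, and let $t_*$ be the largest point of the support of $\mu-\tilde\mu$. Lemma B.3 gives $t_*\le-\epsilon/2<0$.

Let $V_0$ and $\Pi_0$ be built from the common restriction of the two measures to $(t_*,0)$. The function $V_0$ also satisfies (17). In law,

$$\sqrt VG+\Pi=\sqrt{V_0}G+\Pi_0+\xi,$$

where $\xi$ is an independent variable of the same form, built from $\mu$ on $(-T,t_*]$. Define $\tilde\xi$ likewise. Both variables are rotation invariant, and

$$E'|\xi|^2=O(e^{2at_*}),\qquad E'|\xi|^4\le2(E'|\xi|^2)^2,\qquad E'|\xi|^2-E'|\tilde\xi|^2=d(a).$$

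The first two relations also hold for $\tilde\xi$. By Lemma B.1, $\Psi=E'f(\xi)$ and $\tilde\Psi=E'f(\tilde\xi)$, where

$$f(x):=\log V_0+E'\operatorname{Ein}\big(|\Pi_0+x|^2/V_0\big).$$

The function $\operatorname{Ein}(|x|^2)$ is smooth, with Laplacian $4e^{-|x|^2}$. For $x\ne0$ it equals $\log|x|^2+\gamma+\int_{|x|^2}^\infty e^{-u}du/u$, so its derivatives of orders one to three are bounded. The third derivatives of $f$ are thus $O(V_0^{-3/2})=O(a^{3/2})$, uniformly in $x$. Taylor's formula and rotation invariance give

$$0=\Psi(a)-\tilde\Psi(a)=\frac{E'e^{-|\Pi_0|^2/V_0}}{V_0}\,d(a)+O(a^{3/2}e^{3at_*}).$$

As in (18), $E'|\Pi_0|^2/V_0\to0$, so the coefficient of $d(a)$ is bounded away from zero for large $a$. Hence $d(a)=O(e^{5at_*/2})$. By Lemma B.3, $\mu=\tilde\mu$ on $(5t_*/4,0)$. This interval contains $t_*$, a contradiction. □

## Appendix B. Auxiliary lemmas

**Lemma B.1.** *(i) For $V>0$ and $x\in\mathbb C$,*

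$$E'\log|\sqrt VG+x|^2=\log V-\gamma+\operatorname{Ein}(|x|^2/V).$$

*In particular, $E'\log|\sqrt{V(a)}G+\Pi(a)|^2=\Psi(a)-\gamma$.*

*(ii) Let $\Pi(z):=\sum_te^{zt}\Delta p(t)\chi_t$ and $\Pi^*(z):=\sum_te^{zt}\Delta p(t)\bar\chi_t$. The function*

$$\Lambda(z,\lambda):=E'\operatorname{Ein}\big(\lambda\Pi(z)\Pi^*(z)\big)$$

*is holomorphic on $\{\operatorname{Re}z>a_*\}\times\mathbb C$. Consequently $\Psi(a)=\log V(a)+\Lambda(a,1/V(a))$ is real analytic.*

**Proof.** (i) By scaling, take $V=1$. Both sides are smooth radial functions of $x$, with Laplacian $4e^{-|x|^2}$ and value $-\gamma$ at the origin. They therefore coincide.

(ii) The multinomial expansion gives $E'|\sum c_t\chi_t|^{2m}\le m!\,(\sum|c_t|^2)^m$. Hence $E'\exp(r|\sum c_t\chi_t|^2)\le2$ whenever $r\sum|c_t|^2\le1/2$.

Let $\Pi_k$ be the sum of the first $k$ terms of $\Pi$, in some enumeration. Given $r>0$ and a compact set of values of $z$, split $\Pi_k$ into a fixed finite sum, which is bounded, and a remainder to which the last inequality applies. It follows that $E'\exp(r|\Pi_k(z)|^2)$ is bounded uniformly in $k$ and locally uniformly in $z$. The same holds for $\Pi_k^*$.

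The function $\operatorname{Ein}$ is entire, with $|\operatorname{Ein}(y)|\le e^{|y|}$. So the holomorphic functions $E'\operatorname{Ein}(\lambda\Pi_k\Pi_k^*)$ are locally uniformly bounded, and they converge pointwise to $\Lambda$ by uniform integrability. Montel's theorem ends the proof. □

**Lemma B.2.** *Let $f$ be holomorphic in a neighbourhood of $\{\operatorname{Re}z\ge\alpha\}$, with $f(z)=O(1+|z|)$ on this half-plane. Let $I\subset(\alpha,\infty)$ be a compact interval, and put*

$$U:=\frac1\pi\int_{\mathbb R}\frac{\log^+|f(\alpha+\mathrm iy)|}{1+y^2}\,dy.$$

*Suppose that $L\ge1$ and $|f(\alpha+1+\mathrm iv)|\ge1/L$ for some $|v|\le L$. Then*

$$\sup_{a\in I}\Big(\int_0^1\log^2|f(a+\mathrm is)|\,ds\Big)^{1/2}\le CL^4(1+U),$$

*where $C$ depends only on $I$ and $\alpha$.*

**Proof.** By translation, take $\alpha=0$. Put $z_0=1+\mathrm iv$ and $\mathcal R=I+\mathrm i[0,1]$. Let $u$ be the Poisson integral of $\log^+|f|$ on the right half-plane, so that $u(1)=U$.

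The function $f(z)/(1+z)$ is bounded, and $\log|1+z|$ is the Poisson integral of its boundary values. Hence $\log|f|\le u$. By the Riesz decomposition,

$$u-\log|f|=h+\sum_\zeta\mathcal G(\cdot,\zeta),\qquad\mathcal G(z,\zeta):=\log\Big|\frac{z+\bar\zeta}{z-\zeta}\Big|,$$

where $h\ge0$ is harmonic and $\zeta$ runs over the zeros of $f$ in the open half-plane. Harnack's inequality gives $u\le CU$ and $h\le CL^2h(z_0)$ on $\mathcal R$, and also $u(z_0)\le CL^2U$.

Since $|z+\bar\zeta|^2-|z-\zeta|^2=4\operatorname{Re}z\operatorname{Re}\zeta$,

$$\frac{2\operatorname{Re}z\operatorname{Re}\zeta}{|z+\bar\zeta|^2}\le\mathcal G(z,\zeta)\le\frac{2\operatorname{Re}z\operatorname{Re}\zeta}{|z-\zeta|^2}.\tag{19}$$

Let $\|\cdot\|$ be the $L^2$ norm on the segment $a+\mathrm i[0,1]$, with $a\in I$. We claim that

$$\|\mathcal G(\cdot,\zeta)\|\le C\,\frac{\operatorname{Re}\zeta}{|1+\zeta|^2}\le CL^2\,\mathcal G(z_0,\zeta).$$

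If $\zeta$ is within distance $\frac12\min I$ of $\mathcal R$, the first inequality holds because the logarithm is locally square integrable and the middle term is bounded below. Otherwise $|z-\zeta|\ge|1+\zeta|/C$ on $\mathcal R$, and it follows from (19). The second inequality follows from (19) and $|z_0+\bar\zeta|\le(1+L)|1+\zeta|$.

Summing over $\zeta$,

$$\big\|u-\log|f|\big\|\le CL^2\big(u(z_0)-\log|f(z_0)|\big)\le CL^2(L^2U+\log L).$$

Since $\|u\|\le CU$, the lemma follows. □

The last lemma is classical, and its proof is included for completeness.

**Lemma B.3.** *Let $\nu$ be the difference of two admissible measures, and let $t_0<0$. If $\int e^{2at}d\nu=O(e^{2at_0})$ as $a\to+\infty$, then $\nu$ vanishes on $(t_0,0)$.*

**Proof.** The function $h(z):=\int_{(t_0,0)}e^{2z(t-t_0)}d\nu(t)$ is entire, of exponential type and bounded on $\operatorname{Re}z\le0$. It is also bounded on the positive real axis, because the part of $\nu$ on $\{t\le t_0\}$ contributes $O(e^{2at_0})$ to the integral in the hypothesis. By the Phragmén–Lindelöf principle in the two right quadrants, $h$ is bounded, hence constant. It tends to zero along the negative real axis. So $h\equiv0$, and $\nu$ vanishes on $(t_0,0)$. □

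## References

Bourgain, J., 1990. Double recurrence and almost sure convergence. J. Reine Angew. Math. 404, 140–161.

Curato, I.V., Mancino, M.E., Recchioni, M.C., 2018. Spot volatility estimation using the Laplace transform. Econom. Stat. 6, 22–43.

Davis, H.T., Jones, R.H., 1968. Estimation of the innovation variance of a stationary time series. J. Am. Stat. Assoc. 63, 141–149.

Feldheim, N., 2013. Zeroes of Gaussian analytic functions with translation-invariant distribution. Israel J. Math. 195, 317–345.

Hughes, C.P., Nikeghbali, A., 2008. The zeros of random polynomials cluster uniformly near the unit circle. Compos. Math. 144, 734–746.

Ibragimov, I., Zeitouni, O., 1997. On roots of random polynomials. Trans. Am. Math. Soc. 349, 2427–2441.

Jessen, B., Tornehave, H., 1945. Mean motions and zeros of almost periodic functions. Acta Math. 77, 137–279.

Kabluchko, Z., Khoruzhenko, B., Marynych, A., 2025. On the distribution patterns of zeros for random polynomials with regularly varying coefficients. arXiv:2511.12302.

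Kawada, S., 2026. Universal radial laws for random polynomials: Erdős problem #522 and non-universal fluctuations. arXiv:2610.11324.

Malliavin, P., Mancino, M.E., 2009. A Fourier transform method for nonparametric estimation of multivariate volatility. Ann. Stat. 37, 1983–2010.

Mancino, M.E., Mariotti, T., Toscano, G., 2022. Asymptotic normality for the Fourier spot volatility estimator in the presence of microstructure noise. arXiv:2209.08967.

Nazarov, F., Nishry, A., Sodin, M., 2013. Log-integrability of Rademacher Fourier series, with applications to random analytic functions. Algebra i Analiz 25, 147–184.

Paley, R.E.A.C., Wiener, N., 1934. Fourier Transforms in the Complex Domain. American Mathematical Society.

Peres, Y., Virág, B., 2005. Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process. Acta Math. 194, 1–35.

Salem, R., Zygmund, A., 1954. Some properties of trigonometric series whose terms have random signs. Acta Math. 91, 245–301.

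Shepp, L.A., Vanderbei, R.J., 1995. The complex zeros of random polynomials. Trans. Am. Math. Soc. 347, 4365–4384.

Sodin, M., 2000. Zeros of Gaussian analytic functions. Math. Res. Lett. 7, 371–381.

Yakir, O., 2021. Approximately half of the roots of a random Littlewood polynomial are inside the disk. Studia Math. 261, 227–240.
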